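\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newcommand{\NI}{\noindent}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\wk}[1]{\,{:}#1{:}\,}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\begin{center}
{\bf Large Falls of Hermite Processes of Even Order:\\
Second Order Asymptotics, and a Rebound at Order Four}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vsp
\NI{\bf Abstract:} Let $Z$ be a Hermite process of even order $q$ with self-similarity parameter $H\in(\frac12,1)$. We prove that, as $u\to\infty$,
$$\log P\Big(\min_{0\le t\le1}Z_t\le-u\Big)=-\kappa u^{1/(1-H)}-\gamma u^{2/q}+o(u^{2/q})$$
with $\kappa>0$ and $\gamma\ge0$. Conditionally on this event, $Z/u$ converges to a deterministic path on the whole line. Outside $[0,1]$ the path is flat if $\gamma=0$. If $\gamma>0$, it rises with slope proportional to the $q$-th power of a Riesz equilibrium potential, and it recovers more than the whole fall, although the increments of $Z$ are positively correlated. The cause is a spontaneous breaking of the sign symmetry of the underlying Gaussian noise. We show that $\gamma=0$ for $q=2$, that $\gamma>0$ for $q=4$ and every $H$, and that $\gamma>0$ for each even $q\ge6$ when $H$ is close enough to $1$. Whether $\gamma>0$ in the remaining cases is left open.
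\vsp
\NI{\bf Keywords :} Hermite process, Maximal inequality, Conditional limit theorem, Capacity, Symmetry breaking, Linear multiplier.
\vsp
\NI{\bf Mathematics Subject Classification 2020 :} Primary 60G18, 60F10, Secondary 60H10, 82B26.

\section{Introduction}
Hermite processes are the standard non-Gaussian models of self-similar noise with long memory (Dobrushin and Major (1979), Taqqu (1979)). Inference for equations driven by them is studied in Nourdin and Tran (2017), \v Coupek and K\v r\'\i\v z (2025) and Prakasa Rao (2026). The last paper estimates the function $\theta$ in
\begin{equation}\label{sde}
dX_t=\theta(t)X_t\,dt+\epsilon\,dZ_t,\qquad X_0=x_0,
\end{equation}
and points to a lack of maximal inequalities for $Z$. Its second estimator is used on the event that $X$ stays above a positive barrier, so the rare event that matters there is a large {\it fall} of the noise. Lechiheb (2026) meets such events in a model for interest rates, and bounds the probability of a fall of size $u$ by $C\exp(-cu^{2/q})$.

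The exponent $2/q$ is the one that governs large values of a chaos of order $q$; see Borell (1978), Mori and Oodaira (1986) and, for the constant, Moldavskaya (2026). For even $q$ it describes rises, and falls are much rarer. For $q=2$, Veillette and Taqqu (2013) give a Gaussian bound for the lower tail.

Our aim is to find what the noise does when a large fall occurs. For fractional Brownian motion, linear regression gives the answer: given $Z_1\le-u$, the path $Z_t/u$ is close to $-\frac12(1+|t|^{2H}-|t-1|^{2H})$, so the fall continues. All Hermite processes have the same covariance up to a factor, and one might expect the same behaviour. The leading term in the logarithm of the probability cannot decide the question. It has order $u^{1/(1-H)}$, whereas a rise of size $u$ costs only $u^{2/q}$. One needs the expansion down to the order $u^{2/q}$.

We obtain this expansion and the conditional limit for every even $q$ and every $H\in(\frac12,1)$. Write $Z$ as the integral of the $q$-th Wick power of a Gaussian noise $Y$. The conditioning event is invariant under $Y\mapsto-Y$. We show that the conditioned noise is close to one of the two profiles $\pm m\,u^{1/q}U$, where $m=m(q,H)\ge0$ and $U$ is the equilibrium potential of $[0,1]$. The second term of the expansion is the Gaussian cost of this profile. Outside $[0,1]$ the profile gives $Z$ the upward slope $u\,m^qU^q$. We prove that $m=0$ for the Rosenblatt process, that $m>0$ for $q=4$ and all $H$, and that $m>0$ for each even $q\ge6$ when $H$ is near $1$. We know of no earlier result on the second term, or on the conditioned path, for $q\ge4$.

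Several tools come from mathematical physics. The law of $Y$ weighted by $e^{-Z_T}$ is a continuum relative of the long range Ising chain of Dyson (1969). Finiteness of the corresponding partition functions on a torus is known; see Barashkov and Gubinelli (2020) and Nagoji (2023). We give a direct proof on the line, using the bound of Federbush (1969) and a flow in the scale parameter, in the spirit of Brydges and Kennedy (1987). Lemma 3.2 follows Guerra (1972) and Fr\"ohlich and Simon (1977). Gaussian domination, and its use to prove long range order, are due to Fr\"ohlich, Simon and Spencer (1976); see Fr\"ohlich et al.\ (1978) for long range interactions. A capacity also appears as the cost of a macroscopic shift in Bolthausen et al.\ (1995). The main new step is the block estimate of Lemma 3.6, which makes the second order coefficient almost monotone in the length of the interval.

\section{Hermite Processes}
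Throughout, $q\ge2$ is even, $H\in(\frac12,1)$, and
$$\alpha=\frac{2(1-H)}{q}\in\Big(0,\frac1q\Big).$$
The letters $c,C$ denote positive constants which may change from line to line. They do not depend on the large parameters $u,T,L,n$. For $g,g'\in L^2(\R)$ with compact support, put
$$\langle g,g'\rangle_\alpha=\iint g(t)g'(s)|t-s|^{-\alpha}\,dt\,ds,\qquad \|g\|_\alpha^2=\langle g,g\rangle_\alpha .$$
If $g$ is supported in $[0,1]$, then $\|g\|_\alpha\le C\|g\|_2$.

We build the noise from Ornstein--Uhlenbeck processes, as in Carmona and Coutin (1998). Let $\varrho(dr)=r^{\alpha-1}dr/\Gamma(\alpha)$, so that $\int_0^\infty e^{-r|t|}\varrho(dr)=|t|^{-\alpha}$. Let $\xi(t,B)$, for $t\in\R$ and bounded Borel sets $B\subset(0,\infty)$, be a centered Gaussian family with
$$E[\xi(t,B)\xi(s,B')]=\int_{B\cap B'}e^{-r|t-s|}\varrho(dr).$$
Then $\Xi_t=\xi(t,\cdot)$ is a stationary reversible Markov process. Its past and future $\sigma$-fields at time $t$ are denoted by $\cF_t^-$ and $\cF_t^+$. The continuous process $Y^R(t)=\xi(t,(0,R])$ has variance $v(R)=R^\alpha/\Gamma(1+\alpha)$. The inverse of the function $R\mapsto v(R)$ is
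$$S(v)=(\Gamma(1+\alpha)v)^{1/\alpha}\ge\tfrac12v^{1/\alpha}.$$

For a polynomial $P$, let $h_P(v,y)=E[P(y+i\sqrt v\,\mathcal N)]$, where $\mathcal N$ is standard normal. Write $h_q$ when $P(y)=y^q$, so that $h_q(1,\cdot)$ is the Hermite polynomial $\He_q$. If $P_t$ has degree at most $q$, with coefficients bounded and compactly supported in $t$, define
\begin{equation}\label{wick}
\int\wk{P_t(Y(t))}dt=\lim_{R\to\infty}\int h_{P_t}(v(R),Y^R(t))\,dt .
\end{equation}
The integrals on the right form a martingale in $R$, which is bounded in $L^2$ because $q\alpha<1$. In particular $Y(g)=\int gY\,dt$ is a Gaussian field with covariance $\langle g,g'\rangle_\alpha$, and it extends to compactly supported $g\in L^2$.
\vsp
\NI{\bf Definition 2.1:} Put $Z(I)=\int_I\wk{Y(t)^q}dt$. The {\it Hermite process} is the continuous version of $Z_t=Z([0,t])$ for $t\ge0$ and $Z_t=-Z([t,0])$ for $t<0$.
\vsp
We have dropped the factor $(H(2H-1)/q!)^{1/2}$ that would make $E[Z_1^2]=1$. The following properties are standard; see Janson (1997) for Wick products and Gaussian shifts.

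(i) Divide an interval $I$ into $k$ equal intervals $\Delta$, and let $g_\Delta=1_\Delta/|\Delta|$. A covariance computation gives
\begin{equation}\label{local}
Z(I)=\lim_{k\to\infty}\sum_\Delta|\Delta|\,h_q\big(\|g_\Delta\|_\alpha^2,Y(g_\Delta)\big)\quad\text{in }L^2 .
\end{equation}
So $Z(I)$ is a function of $Y$ restricted to $I$. By the non-central limit theorem, \eqref{local} also identifies $Z$ with the usual Hermite process.

(ii) The law of $Y$ is invariant under translation, time reversal and $Y\mapsto-Y$. Put
$$Y_T(g)=\frac1T\int g(t/T)Y(t)\,dt .$$
Then $(T^{\alpha/2}Y_T,\,T^{-H}Z_{T\cdot})$ has the law of $(Y,Z)$.

(iii) Let $G$ be a finite linear combination of variables $\xi(t,B)$ and $Y(g)$. Multiplying the probability by $\exp(G-\frac12EG^2)$ has the effect of replacing $Y$ by $Y+f$ in \eqref{wick}. Here $f(t)=E[GY(t)]$ is bounded and continuous.

(iv) If $F$ is in the $q$-th Wiener chaos and $EF^2\le1$, then $P(|F|>x)\le C\exp(-cx^{2/q})$. The same bound holds for $\sup_{[0,1]}|Z|$ (see, for instance, Lechiheb (2026), Lemma 4.4). By scaling, for an interval $I$ and $0<\delta\le|I|$,
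\begin{equation}\label{osc}
P\Big(\sup_{t,t'\in I,\ |t-t'|\le\delta}|Z_t-Z_{t'}|>x\Big)\le C\frac{|I|}{\delta}\exp\big(-c(x\delta^{-H})^{2/q}\big).
\end{equation}

We also need the equilibrium density, potential and capacity of $[0,1]$ (Landkof (1972)):
$$w(t)=\frac{\cos(\pi\alpha/2)}{\pi}\,(t(1-t))^{(\alpha-1)/2}\,1_{(0,1)}(t),$$
$$U(t)=\int|t-s|^{-\alpha}w(s)\,ds,\qquad \cp=\int w(t)\,dt .$$
They satisfy $w\in L^2$, $U=1$ on $[0,1]$, $\|w\|_\alpha^2=\cp$, and $U(t)\sim\cp\,|t|^{-\alpha}$ as $|t|\to\infty$.

\section{Preliminaries}
Let $\mathcal P$ be the set of polynomials of degree $q$ with positive leading coefficient. For $P\in\mathcal P\cup\{0\}$ define
$$\Lambda(P)=\sup_{T>0}\frac1T\log E\exp\Big(-\int_0^T\wk{P(Y)}dt\Big).$$
By conditional Jensen and Fatou's lemma, negative exponential moments of the martingale in \eqref{wick} increase to those of its limit. Bounds on them may therefore be proved with $Y^R$ in place of $Y$.
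\vsp
\NI{\bf Lemma 3.1.} For $P\in\mathcal P$ we have $\Lambda(P)<\infty$. If $q$ and $P$ are fixed, then $\limsup_{H\to1}\Lambda(P)\le-\min_yh_P(1,y)$.
\vsp
\NI{\bf Proof:} Write $h=h_P$, and let primes denote derivatives in $y$. Then $\partial_vh+\frac12h''=0$. For $v\ge1$, the polynomial $x\mapsto v^{-q/2}h(v,\sqrt vx)$ has bounded coefficients and the same leading coefficient as $P$. So there is $B>0$, depending only on $P$, with
$$h\ge-Bv^{q/2},\qquad 6h'^2-\frac{h^2}{2v}\le Bv^{q-1}\qquad(v\ge1).$$
Choose $v_0\ge1$ such that $Bv^{q/2}\le S(v)$ for all $v\ge v_0$. For these $v$ put $S=S(v)$, $\zeta=h/S\ge-1$ and
$$\Phi(v,y)=S(1-e^{-\zeta}).$$
Then $\Phi\le h$, and $\Phi$ is bounded in $y$. Let $0<\beta\le4/S$. Using $dS/dv=S/(\alpha v)$, $\alpha<\frac12$ and $e^\zeta-1-\zeta\ge\zeta^2/e$, we get
\begin{align}
\partial_v\Phi+\tfrac12\Phi''-\tfrac\beta2\Phi'^2
&=e^{-\zeta}\Big\{\frac{S}{\alpha v}(e^\zeta-1-\zeta)-\frac{h'^2}{2S}-\frac\beta2e^{-\zeta}h'^2\Big\}\label{sub}\\
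&\ge\frac{e^{-\zeta}}{S}\Big\{\frac{h^2}{2v}-6h'^2\Big\}\ \ge\ -D(v),\nonumber
\end{align}
where $D(v)=2eBv^{q-1-1/\alpha}$. This function is integrable at infinity, since $q\alpha<1$.

Let $R_k=2^kS(v_0)$, $v_k=v(R_k)$ and $\beta_k=2/R_k$. Then $\beta_k\le4/S(v)$ on $[v_k,v_{k+1}]$. By \eqref{sub} and It\^o's formula,
\begin{equation}\label{step}
\frac1{\beta_k}\log E\exp\big(-\beta_k\Phi(v_{k+1},y+\sqrt{v_{k+1}-v_k}\,\mathcal N)\big)\le-\Phi(v_k,y)+\int_{v_k}^{v_{k+1}}D(v)\,dv .
\end{equation}
Consider the part of $\Xi$ with rates in $(R_k,R_{k+1}]$. Its Dirichlet form $\mathcal E$ dominates $R_k$ times that of the number operator. Hence the logarithmic Sobolev inequality $\mathrm{Ent}(\phi^2)\le\beta_k\mathcal E(\phi,\phi)$ holds (Gross (1975)). With the entropy inequality it gives Federbush's bound: for bounded $V$ and $E\phi^2=1$,
$$\mathcal E(\phi,\phi)+E[V\phi^2]\ge-\beta_k^{-1}\log Ee^{-\beta_kV}.$$
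So the Feynman--Kac operator of $V$ at time $t$ has norm at most $(Ee^{-\beta_kV})^{t/\beta_k}$. Multiply these bounds over short time steps. For $\chi=Y^{R_{k+1}}-Y^{R_k}$ and bounded continuous $V(t,x)$, this gives
$$E\exp\Big(-\int_0^TV(t,\chi(t))\,dt\Big)\le\exp\Big(\int_0^T\beta_k^{-1}\log Ee^{-\beta_kV(t,\chi(0))}\,dt\Big).$$
Apply this conditionally on $Y^{R_k}$, with $V(t,x)=\Phi(v_{k+1},Y^{R_k}(t)+x)$, and use \eqref{step}. Start from $h\ge\Phi$ at a large $k$ and descend to $k=0$. With $S_0=S(v_0)$ and $\omega=-\min_yh(v_0,y)$, the result is
$$\Lambda(P)\le S_0(e^{\omega/S_0}-1)+\int_{v_0}^\infty D(v)\,dv<\infty .$$
Any fixed $v_0>1$ is admissible when $\alpha$ is small, and the right side tends to $\omega$ as $\alpha\to0$. Finally let $v_0\downarrow1$. \hfill$\Box$
\vsp
\NI{\bf Lemma 3.2.} Let $P\in\mathcal P$ and $F(T)=\log E\exp(-\int_0^T\wk{P(Y)}dt)$. Then $F(T)/T$ and $T\Lambda(P)-F(T)$ are nondecreasing in $T$. If $t\mapsto P_t\in\mathcal P\cup\{0\}$ is a step function with compact support, then
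\begin{equation}\label{chess}
E\exp\Big(-\int\wk{P_t(Y)}dt\Big)\le\exp\Big(\int\Lambda(P_t)\,dt\Big).
\end{equation}

\NI{\bf Proof:} Fix $R$. Let $K_t$ be the Feynman--Kac semigroup of $\Xi$ for the potential $h_P(v(R),Y^R)$, which is bounded below. The operators $K_t$ are bounded, self-adjoint and positivity preserving. For bounded $\phi$,
$$(\phi,K_t\phi)\le\|\phi\|_\infty^2(1,K_t1)\le\|\phi\|_\infty^2e^{t\Lambda(P)}.$$
Letting $t\to\infty$ shows that the spectral measure of $\phi$ for $K_1$ is carried by $[0,e^{\Lambda(P)}]$. Bounded functions are dense, so $\|K_t\|\le e^{t\Lambda(P)}$. The Markov property now gives \eqref{chess}. Both monotonicity statements follow from $(1,K_T1)=\int x^T\lambda(dx)$, where $\lambda$ is a probability measure on $[0,e^{\Lambda(P)}]$. Let $R\to\infty$. \hfill$\Box$
\vsp
Put $p=\Lambda(y^q)$ and $a=p/H$. Jensen's inequality gives $p>0$, and scaling gives $\Lambda(\lambda y^q)=p\lambda^{1/H}$ for $\lambda>0$. For a finite union $I$ of bounded intervals let
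$$W(I)=\exp(-Z(I)-p|I|),\qquad W_T=W([0,T]).$$
Define $s(T)\ge0$ and $M_T\ge0$ by
\begin{equation}\label{defM}
EW_T=e^{-s(T)},\qquad s(T)=\tfrac12\,\cp\,M_T^2\,T^\alpha .
\end{equation}
By Lemma 3.2, $s$ is nondecreasing and $s(T)=o(T)$. We shall prove that $M_T$ has a finite limit.
\vsp
\NI{\bf Lemma 3.3.} (a) Let $g\ge0$ be a step function with compact support, and let $f$ be bounded and piecewise continuous. Then
$$E\exp\Big(-\int g\wk{(Y+f)^q}dt\Big)\le\exp\Big(p\int g^{1/H}dt\Big).$$

(b) For every $G$ in the first chaos of $\xi$, $E[W(I)e^G]\le\exp(\frac12EG^2)$.

(c) Let $Q=\sum_j\lambda_j(\eta_j^2-1)$, where the $\eta_j$ are orthonormal in the first chaos, $\lambda_j\ge0$ and $\sum\lambda_j^2<\infty$. Then $E[W(I)e^Q]\le Ee^Q$.

(d) Let $I\subset[0,T]$, $\ell=T-|I|$ and $0<\eta<1$. For every random variable $F\ge0$,
$$E[W_TF^{1-\eta}]\le(E[W(I)F])^{1-\eta}\exp(p\ell\eta^{1-1/H}).$$

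\NI{\bf Proof:} (a) Let $b\in\R$. The variable $G=bT^\alpha Y_T(w)$ has variance $b^2\cp\,T^\alpha$, and it shifts $Y$ by $b$ on $[0,T]$. By (iii) and H\"older's inequality, for $\lambda,\eta>0$,
$$\log E\exp\Big(-\lambda\int_0^T\wk{(Y+b)^q}dt\Big)\le\frac{p\,(\lambda(1+\eta))^{1/H}}{1+\eta}\,T+\frac{b^2\cp\,T^\alpha}{2\eta}.$$
Divide by $T$, let $T\to\infty$, and then let $\eta\to0$. By Lemma 3.2, $\Lambda(\lambda(y+b)^q)\le p\lambda^{1/H}$. So \eqref{chess} proves (a) for step functions $f$, and Fatou's lemma extends it.

(b) For $G$ as in (iii), this is (a) with $g=1_I$. Such variables are dense, and Fatou's lemma applies again.

(c) For a finite sum, $\exp(\sum\lambda_j\eta_j^2)$ is the average of $\exp(\sum\sqrt{2\lambda_j}\,\eta_j'\eta_j)$ over independent standard normal variables $\eta_j'$. Apply (b). Infinite sums follow by Fatou's lemma and Jensen's inequality.

(d) With $I'=[0,T]\setminus I$, write $W_TF^{1-\eta}=(W(I)F)^{1-\eta}(W(I)W(I')^{1/\eta})^\eta$. Use H\"older's inequality and (a). \hfill$\Box$
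\vsp
Let $\nu_T$ be the probability measure with density $e^{s(T)}W_T$. We write $\nu_T(F)$ for expectations under it.
\vsp
\NI{\bf Lemma 3.4.} (a) For $x\ge0$, $\ \nu_T(Y_T(g)\ge x)\le\exp\big(s(T)-T^\alpha x^2/(2\|g\|_\alpha^2)\big)$.

(b) For every event $A$, $\nu_T(A)\le e^{CT}P(A)^{1/2}$. If $A\in\cF_T^+$ or $A\in\cF_0^-$, then $\nu_T(A)\le e^{s(T)}P(A)^{1/2}$.

(c) Fix $\delta>0$. For large $T$, outside an event of $\nu_T$-probability at most $e^{-cT}$, the following hold for $t,t'\in[0,T]$:
$$|Z_t+at|\le\delta T,\qquad\text{and}\qquad|Z_t-Z_{t'}|\le1\ \text{ whenever }|t-t'|\le T^{-3q}.$$

\NI{\bf Proof:} Part (a) is Chernoff's bound together with Lemma 3.3(b). The first bound in (b) follows from $EW_T^2\le e^{CT}$ and $s(T)\le pT$. For the second, let $\phi=E[W_T|\Xi_T]$. By reversibility and the Markov property, $E\phi^2=EW_{2T}\le1$. If $A\in\cF_T^+$, then $E[W_T1_A]=E[\phi1_A]\le P(A)^{1/2}$. The case $A\in\cF_0^-$ is symmetric.

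The second assertion of (c) follows from \eqref{osc} and (b). For $|\lambda|\le\frac12$ and $0\le t\le T$, Lemma 3.3(a) gives
$$\nu_T(e^{-\lambda(Z_t+at)})\le\exp\big(s(T)+pt((1+\lambda)^{1/H}-1)-\lambda at\big)\le\exp(s(T)+C\lambda^2T).$$
Since $s(T)=o(T)$, Chernoff's bound on a grid of mesh $T^{-3q}$ proves the first assertion. \hfill$\Box$
\vsp
For a function $f$ on an interval $I$, let
$$|f|_I=\sup\Big\{\int_Igf:\ g\in L^2(I),\ \|g\|_\alpha\le1\Big\}.$$
The functions with $|f|_I<\infty$ form the Cameron--Martin space of $Y$ on $I$. It is isometric to the closed span $\mathcal G_I$ of $\{Y(g):g\in L^2(I)\}$, through the map $f\mapsto G_f$ defined by $E[G_fY(g)]=\int gf$. For $I=[1,L+1]$ with $L\ge2$ we have
\begin{equation}\label{norms}
|1|_I^2=\cp\,L^\alpha,\qquad|e^{-r\cdot}|_I^2\le Ce^{-2r}r^{-\alpha},\qquad|e^{-r\cdot}-1|_I^2\le C(rL)^2L^\alpha\ \text{ if }rL\le1 .
\end{equation}
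The identity comes from the equilibrium density of $I$. For the bounds, Plancherel's formula shows that any extension $\tilde f$ of $f$ satisfies
$$|f|_I^2\le C\int|k|^{1-\alpha}|\widehat{\tilde f}(k)|^2dk\le C\|\tilde f\|_2^{1+\alpha}\|\tilde f'\|_2^{1-\alpha}.$$
For the first bound take $\tilde f(t)=e^{-r}e^{-r|t-1|}$. For the second take an extension supported in an interval of length $3L$, with $|\tilde f|\le CrL$ and $|\tilde f'|\le Cr$.
\vsp
\NI{\bf Lemma 3.5.} Let $L\ge2$ and $I=[1,L+1]$. Let $\mu(t)=\int e^{-rt}\xi(0,dr)$, $t\in I$, be the conditional mean of $Y$ given $\cF_0^-$. Then
$$E[W(I)\,|\,\cF_0^-]\le L^C\exp\Big(-\tfrac12\big(\sqrt{2s(L)}-|\mu|_I\big)_+^2\Big).$$

\NI{\bf Proof:} Consider the quadratic form $G\mapsto\Var\,E[G|\cF_0^-]$ on $\mathcal G_I$. By \eqref{norms}, its trace is
$$E|\mu|_I^2=\int|e^{-r\cdot}|_I^2\,\varrho(dr)\le C\log L .$$
Its value at $Y(g)$ is $\iint g(t)g(t')(t+t')^{-\alpha}dt\,dt'$. We claim that this is at most $\cos(\pi\alpha/2)\|g\|_\alpha^2$. Put $\tilde g(x)=e^{(1-\alpha/2)x}g(e^x)$. The two forms become convolution forms in $\tilde g$, with kernels $(2\cosh\frac x2)^{-\alpha}$ and $|2\sinh\frac x2|^{-\alpha}$. Their Fourier transforms are the beta integrals $B(\frac\alpha2+ik,\frac\alpha2-ik)$ and $2\,\mathrm{Re}\,B(\frac\alpha2+ik,1-\alpha)$. By the reflection formula for $\Gamma$, the ratio of the first to the second is $\cos(\pi\alpha/2)/\cosh(\pi k)$. This proves the claim.

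Choose an orthonormal basis $(\eta_j)$ of $\mathcal G_I$ which diagonalizes the form, with eigenvalues $k_j$. Given $\cF_0^-$, the $\eta_j$ are independent normal variables with variances $1-k_j$, and their means are the coordinates of $G_\mu$. The $N(x,1-k)$ density is at most $(1-k)^{-1/2}$ times the $N(x,1)$ density. The two bounds above give $\prod_j(1-k_j)^{-1/2}\le L^C$. Since $W(I)$ is a function of the $\eta_j$, it follows that
$$E[W(I)|\cF_0^-]\le L^Ce^{\psi(\mu)},\qquad\text{where}\quad\psi(f)=\log E[W(I)e^{G_f}]-\tfrac12|f|_I^2 .$$
Lemma 3.3(b) gives $\psi\le0$, and $\psi(0)=-s(L)$. Suppose that $0<d=|f|_I\le\sqrt{2s(L)}$, and put $\lambda=\sqrt{2s(L)}/d\ge1$. H\"older's inequality between $0$ and $\lambda G_f$ gives
$$\psi(f)\le-\Big(1-\frac1\lambda\Big)s(L)+\frac{\lambda d^2}2-\frac{d^2}2=-\tfrac12\big(\sqrt{2s(L)}-d\big)^2.$$
This completes the proof. \hfill$\Box$
\vsp
The next lemma says that every block on which the average of $Y$ is smaller than $M_L$ in absolute value is penalized.
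\vsp
\NI{\bf Lemma 3.6.} Let $L\ge2$, $n\ge1$, $T=n(L+1)$ and $t_i=i(L+1)$. Let $A_i$ be the average of $Y$ over $[t_i,t_{i+1}]$, for $0\le i<n$. With $\theta_L=cL^\alpha/\log L$ and $c$ small enough,
$$E\Big[W_T\exp\Big(\theta_L\sum_i(M_L-|A_i|)_+^2\Big)\Big]\le L^{Cn}.$$

\NI{\bf Proof:} Let $I_i=[t_i+1,t_{i+1}]$ and $I=\bigcup_iI_i$. Let $\mu_i$ be the conditional mean of $Y$ on $I_i$ given $\cF^-_{t_i}$, and put $D_i=\frac12(\sqrt{2s(L)}-|\mu_i|_{I_i})_+^2$. Successive conditioning and Lemma 3.5 give
\begin{equation}\label{b1}
E\Big[W(I)\exp\Big(\sum_iD_i\Big)\Big]\le L^{Cn}.
\end{equation}

Put $b_i=\mu_i-A_i$. Then $b=(b_i)$ is a centered Gaussian vector in the direct sum of the Cameron--Martin spaces of the $I_i$. Its covariance is the $\varrho$-integral of the covariances of the vectors
$$b_{i,r}=e^{-r(\cdot-t_i)}\chi_r(t_i)-\frac1{L+1}\int_{t_i}^{t_{i+1}}\chi_r(t)\,dt,$$
where $\chi_r$ is a Gaussian process with covariance $e^{-r|t|}$. We have $E(\chi_r(t)-\chi_r(0))^2\le2r|t|$, and the last average has variance at most $2/(rL)$. So \eqref{norms} gives $E|b_{i,r}|_{I_i}^2\le C\,d(r)$, where
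$$d(r)=rL^{1+\alpha}\ \text{ for }rL\le1,\qquad d(r)=e^{-2r}r^{-\alpha}+\frac{L^\alpha}{rL}\ \text{ for }rL>1 .$$
Linear functionals of $\chi_r$ on two intervals at distance $x$ have correlation at most $e^{-rx}$ in absolute value. Summing these correlations over the blocks gives at most $C(1+1/(rL))$. Thus the covariance operator of $b$ has norm at most
$$C\int d(r)\Big(1+\frac1{rL}\Big)\varrho(dr)\le C\log L,$$
and its trace is at most $Cn\log L$. Diagonalize it and apply Lemma 3.3(c). For $\vartheta=c/\log L\le1$ with $c$ small,
\begin{equation}\label{b2}
E\Big[W(I)\exp\Big(\vartheta\sum_i|b_i|_{I_i}^2\Big)\Big]\le E\exp\Big(\vartheta\sum_i|b_i|_{I_i}^2\Big)\le e^{Cn}.
\end{equation}
Finally, $\sqrt{2s(L)}=M_L|1|_{I_i}$ and $|\mu_i|_{I_i}\le|A_i|\,|1|_{I_i}+|b_i|_{I_i}$. Hence
$$\cp\,L^\alpha(M_L-|A_i|)_+^2\le4\big(D_i+|b_i|_{I_i}^2\big).$$
Combine \eqref{b1} and \eqref{b2} by the Cauchy--Schwarz inequality. Then apply Lemma 3.3(d) with $\eta=\frac12$ and $\ell=n$. \hfill$\Box$

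\section{Main Results}
Let $E_u$ denote either of the events $\{Z_1\le-u\}$ and $\{\min_{0\le t\le1}Z_t\le-u\}$.
\vsp
\NI{\bf Theorem 4.1:} Let $q\ge2$ be even and $H\in(\frac12,1)$. Then $M=\lim_{T\to\infty}M_T$ exists and is finite. Put
$$\kappa=(a-p)\,a^{-1/(1-H)}>0,\qquad m=M\,a^{-1/q}\ge0 .$$
Then, as $u\to\infty$,
\begin{equation}\label{main}
\log P(E_u)=-\kappa\,u^{1/(1-H)}-\tfrac12\,\cp\;m^2\,u^{2/q}+o(u^{2/q}).
\end{equation}

Let $z$ be the continuous function on $\R$ determined by
\begin{equation}\label{shape}
z(0)=0,\qquad z'(t)=-1\ \text{ for }0<t<1,\qquad z'(t)=m^qU(t)^q\ \text{ for }t\notin[0,1].
\end{equation}

\NI{\bf Theorem 4.2:} Let $q\ge2$ be even and $H\in(\frac12,1)$. Fix $\delta>0$, $K>1$ and $g\in L^2(\R)$ with compact support. There is $c>0$ such that, for all large $u$,
\begin{equation}\label{path}
P\Big(\sup_{|t|\le K}\big|u^{-1}Z_t-z(t)\big|>\delta\ \Big|\ E_u\Big)\le\exp(-cu^{2/q})
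\end{equation}
and
\begin{equation}\label{field}
P\Big(\Big|u^{-1/q}Y(g)-\sigma m\int gU\,dt\Big|>\delta\ \Big|\ Z_1\le-u\Big)\le\exp(-cu^{2/q}).
\end{equation}
Here $\sigma=\mathrm{sign}\,Y(w)$, which takes each of the values $\pm1$ with conditional probability $\frac12$.
\vsp
\NI{\bf Theorem 4.3:} (a) If $q=2$, then $m=0$ for every $H\in(\frac12,1)$.

(b) If $q=4$, then $m>0$ for every $H\in(\frac12,1)$.

(c) For each even $q\ge6$ there is $H_q<1$ such that $m>0$ for $H\in(H_q,1)$.
\vsp
In cases (b) and (c), the fall is preceded and followed by rises of the same order $u$. Moreover,
$$z(t)\sim\frac{(m\,\cp)^q}{2H-1}\,t^{2H-1}\qquad(t\to\infty),$$
so the limit path regains its starting level at a finite time and then exceeds it. After a large fall, fractional Brownian motion keeps falling, the Rosenblatt process stays level on the scale $u$, and the process of order four rebounds. We expect that $m>0$ for all even $q\ge6$ and all $H$, but we have not proved this.

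\section{Proofs of Theorems}
\NI{\bf Proof of Theorem 4.1 :} {\it Step 1: $M_L$ is bounded for large $L$.} The function $b\mapsto\Lambda(y^q+by)$ is finite, even and convex. So there is $M_*<\infty$ with $\Lambda(y^q+by)\le p+M_*|b|$ for $|b|\le1$. In the setting of Lemma 3.6, take $b=\theta_L/(L+1)$. Apply \eqref{chess} to the polynomials $y^q\pm by$, and sum over the choices of signs on the $n$ blocks. This gives
$$E\Big[W_T\exp\Big(\theta_L\sum_i|A_i|\Big)\Big]\le2^n\exp(n\theta_LM_*).$$
For $x\ge0$ we have $(M_L-x)_+^2+x\ge M_L-\frac14$. Lemma 3.6 and the Cauchy--Schwarz inequality therefore give
$$n\theta_L(M_L-\tfrac14-M_*)\le2s(T)+Cn\log L .$$
Divide by $n$ and let $n\to\infty$ with $L$ fixed, using $s(T)=o(T)$. It follows that $\limsup_LM_L\le M_*+\frac14$. In particular $s(T)=O(T^\alpha)$.
\vsp
\NI{\it Step 2: $M_L$ converges.} Let $L$ be large, $L^{\alpha/4}\le n\le L^{\alpha/2}$ and $T=n(L+1)$. Since $\alpha<\frac12$, Lemma 3.6 and Step 1 give
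$$\nu_T\Big(\sum_i(M_L-|A_i|)_+^2>n^{3/4}\Big)\le\exp\big(s(T)+Cn\log L-\theta_Ln^{3/4}\big)\le e^{-T^\alpha}.$$
Let $w_n$ be obtained by averaging $w$ over each cell $[i/n,(i+1)/n]$, and let $\omega_i$ be the integral of $w$ over that cell. Then
$$\sum_i\omega_i=\cp,\qquad\sum_i\omega_i^2\le\frac{\|w\|_2^2}n,\qquad\|w-w_n\|_2^2\le Cn^{-\alpha}.$$
For the last bound, integrate $w^2$ over the two end cells and use Poincar\'e's inequality on the others.

Identify $\tau\in\{-1,1\}^n$ with the corresponding step function on $[0,1]$. Then $\max_\tau Y_T(\tau w_n)=\sum_i\omega_i|A_i|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{signs}
\nu_T\Big(\max_\tau Y_T(\tau w_n)\ge\cp\,M_L-Cn^{-1/8}\Big)\ge1-e^{-T^\alpha}.
\end{equation}
The kernel $|t-s|^{-\alpha}$ is positive, so $\|\tau w\|_\alpha\le\|w\|_\alpha$. Hence $\|\tau w_n\|_\alpha\le\sqrt\cp+Cn^{-\alpha/2}$. By Lemma 3.4(a), the probability in \eqref{signs} is at most
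$$2^n\exp\Big(\frac{T^\alpha}2\Big[\cp\,M_T^2-\frac{(\cp\,M_L-Cn^{-1/8})_+^2}{(\sqrt\cp+Cn^{-\alpha/2})^2}\Big]\Big).$$
Comparing the two bounds, we find $\beta>0$ such that
\begin{equation}\label{fek}
M_T^2\ge M_L^2-CL^{-\beta}.
\end{equation}
Since $s$ is nondecreasing, \eqref{fek} extends to every real $T\in[L^{1+\alpha/3},L^{1+\alpha/2}]$, on taking $n=\lfloor T/(L+1)\rfloor$.

The intervals $[(1+\frac\alpha3)^k,(1+\frac\alpha2)^k]$, $k\ge1$, cover a half-line. So every sufficiently large $T$ is the end of a chain $L=L_0<L_1<\dots<L_k=T$ in which \eqref{fek} applies to consecutive terms. The errors add up to at most $CL^{-\beta}$. Thus $\liminf_TM_T^2\ge M_L^2-CL^{-\beta}$. Taking the upper limit in $L$ proves that $M_T$ converges.
\vsp
\NI{\it Step 3: the event $\{Z_1\le-u\}$.} Put $T_u=(u/a)^{1/(1-H)}$. Then
$$uT_u^H=aT_u,\qquad\max_{t>0}(ut^H-pt)=(a-p)T_u=\kappa u^{1/(1-H)},\qquad M^2T_u^\alpha=m^2u^{2/q}.$$
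By scaling and Markov's inequality,
\begin{equation}\label{upper}
P(Z_1\le-u)=P(Z_{T_u}\le-aT_u)\le\exp\big(-(a-p)T_u-s(T_u)\big).
\end{equation}

For the lower bound we use the time at which $Z$ crosses the curve $-ut^H$. Fix $\eta\in(0,1)$ and let $T=(1+\eta)T_u$. By Lemma 3.4(c), with $\nu_T$-probability tending to one, $Z_t+ut^H$ is positive at $t=T_u/2$ and negative at $t=(1+\eta/2)T_u$. On the same event it changes by at most $2$ between neighbouring points of a grid of mesh at most $T^{-3q}$ joining these times. So there is a deterministic grid point $t$ for which the event $A=\{-2\le Z_t+ut^H\le0\}$ satisfies
$$E[W_T1_A]\ge T^{-C}e^{-s(T)}.$$
Apply Lemma 3.3(d) with $I=[0,t]\cup[t+1,T]$, and then Lemma 3.5 at time $t$. Since $A\in\cF_t^-$,
$$E[W_T1_A]\le C_\eta\big(T^CE[W_t1_A]\big)^{1-\eta}.$$
By scaling,
$$E[W_t1_A]\le e^{ut^H-pt+2}P(Z_t\le-ut^H)\le e^{(a-p)T_u+2}P(Z_1\le-u).$$
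These three inequalities give
$$\log P(Z_1\le-u)\ge-(a-p)T_u-\frac{s((1+\eta)T_u)}{1-\eta}-C_\eta\log u .$$
As $\eta$ is arbitrary, this bound, \eqref{upper} and Step 2 prove \eqref{main} for $\{Z_1\le-u\}$.
\vsp
\NI{\it Step 4: the minimum.} Put $u'=u-u^{-1/(1-H)}$, and divide $[0,1]$ into $\lceil u^N\rceil$ equal cells. By \eqref{osc}, we can fix $N$ so that, for large $u$, the oscillation of $Z$ on every cell is at most $u-u'$ outside an event of probability $\exp(-u^{2/(1-H)})$. Outside this event, $\min_{[0,1]}Z\le-u$ forces $Z_t\le-u'$ at some grid point. By scaling,
$$P\Big(\min_{[0,1]}Z\le-u\Big)\le2u^NP(Z_1\le-u')+\exp(-u^{2/(1-H)}).$$
Replacing $u$ by $u'$ changes the two terms of \eqref{main} by $o(1)$. Also $\{Z_1\le-u\}\subset\{\min_{[0,1]}Z\le-u\}$. This proves Theorem 4.1. \hfill$\Box$
\vsp
\NI{\bf Proof of Theorem 4.2 :} Call a family of events {\it typical} if, for some $c>0$ and all large $T$, their complements have $\nu_T$-probability at most $\exp(-cT^\alpha)$.
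\vsp
\NI{\it Step 1: the Gaussian noise.} Put $\sigma_T=\mathrm{sign}\,Y_T(w)$. We show that, for each $g$ and $\delta>0$, typically
\begin{equation}\label{mag}
\Big|Y_T(g)-\sigma_TM\int gU\,dt\Big|\le\delta .
\end{equation}
Fix a small $\eta>0$. By Lemma 3.4(a) and Theorem 4.1, typically
\begin{equation}\label{ball}
|Y_T(f)|\le(M\sqrt\cp+\eta)\|f\|_\alpha
\end{equation}
simultaneously for all $f$ in any prescribed family of $e^{o(T^\alpha)}$ functions. This proves \eqref{mag} when $M=0$.

Suppose that $M>0$. Take $n=\lfloor T^{\alpha/3}\rfloor$ and $L=T/n-1$. Use \eqref{ball} for the functions $\tau w$, $\tau w\pm w$ and $\tau(w-w_n)$, where $\tau\in\{-1,1\}^n$. By \eqref{signs}, typically some $\tau$ satisfies $Y_T(\tau w)\ge\cp\,M-\eta$. For this $\tau$, \eqref{ball} gives $\|\tau w\|_\alpha^2\ge\cp-C\eta$.

Let $w_\pm=w1_{\{\tau=\pm1\}}$ and $x_\pm=\int w_\pm$, so that $x_++x_-=\cp$. Since $|t-s|^{-\alpha}\ge1$ on $[0,1]^2$,
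$$\|\tau w\|_\alpha^2=\cp-4\langle w_+,w_-\rangle_\alpha\le\cp-4x_+x_- .$$
So $\min(x_+,x_-)\le C\eta$. Moreover,
$$\|\tau w\pm w\|_\alpha^2=4\|w_\pm\|_\alpha^2\le4\langle w_\pm,w\rangle_\alpha=4x_\pm .$$
Thus $\tau w$ is within $C\sqrt\eta$ of $w$ or of $-w$. By \eqref{ball}, typically
$$\big|\,|Y_T(w)|-\cp\,M\,\big|\le C\sqrt\eta .$$

Now write $g=\cp^{-1}(\int gU)\,w+g^\perp$, where $\langle g^\perp,w\rangle_\alpha=0$. Apply \eqref{ball} to $w\pm\lambda g^\perp$ with $\lambda=\eta^{1/4}$. This gives
$$|Y_T(w)|+\lambda|Y_T(g^\perp)|\le\cp\,M+C(\eta+\lambda^2),$$
and hence $|Y_T(g^\perp)|\le C\eta^{1/4}$. As $\eta$ is arbitrary, \eqref{mag} follows.
\vsp
\NI{\it Step 2: the path under $\nu_T$.} Fix $t>1$, and divide $[1,t]$ into $k$ equal intervals $\Delta$. By \eqref{local} and scaling,
$$\frac{Z_{tT}-Z_T}T=\sum_\Delta|\Delta|\,h_q\big(T^{-\alpha}\|g_\Delta\|_\alpha^2,Y_T(g_\Delta)\big)+R_{k,T}.$$
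The remainder is $\cF_T^+$-measurable and lies in the $q$-th chaos. Its $L^2(P)$ norm is $\varepsilon_kT^{-q\alpha/2}$, where $\varepsilon_k\to0$. By (iv) and Lemma 3.4(b),
$$\nu_T(|R_{k,T}|>\delta)\le C\exp\big(s(T)-c(\delta/\varepsilon_k)^{2/q}T^\alpha\big).$$
So $|R_{k,T}|\le\delta$ is typical once $k$ is large and fixed. By \eqref{mag}, and because $q$ is even, the sum is typically within $\delta$ of $M^q\sum_\Delta|\Delta|(\int g_\Delta U)^q$. This is a Riemann sum for $M^q\int_1^tU^q$.

In the same way, \eqref{osc} and Lemma 3.4(b) show that, for a small fixed $\eta$, typically $|Z_{tT}-Z_{t'T}|\le\delta T$ whenever $t,t'\in[1,K]$ and $|t-t'|\le\eta$. So the approximation is uniform on $[1,K]$. The reflection $t\mapsto T-t$ treats negative times, and Lemma 3.4(c) treats $[0,1]$. Since $M^q=am^q$, we conclude that, for every $\delta>0$, typically
\begin{equation}\label{nupath}
\sup_{|t|\le K}\Big|\frac{Z_{tT}}{aT}-z(t)\Big|\le\delta .
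\end{equation}

\NI{\it Step 3: conditioning.} Let $T=T_u$. On $\{Z_T\le-aT\}$ we have $W_T\ge e^{(a-p)T}$. By Theorem 4.1, uniformly over events $A$,
$$P(A\,|\,Z_T\le-aT)\le\frac{e^{-(a-p)T-s(T)}}{P(Z_1\le-u)}\,\nu_T(A)=e^{o(T^\alpha)}\nu_T(A).$$
So \eqref{mag} and \eqref{nupath} fail with conditional probability at most $\exp(-cT^\alpha)$. Rescale by (ii), noting that $T^{\alpha/2}=(u/a)^{1/q}$. This gives \eqref{field}, and \eqref{path} for $E_u=\{Z_1\le-u\}$. The sign $\sigma$ is conditionally symmetric because $Y\mapsto-Y$ leaves $Z$ unchanged.

For the minimum, use the grid and the level $u'$ from Step 4 of the preceding proof, and fix a small $\eta>0$. By \eqref{main}, the grid points $t\le1-\eta$ contribute at most $\exp(-cu^{1/(1-H)})P(E_u)$. For a grid point $t>1-\eta$, apply the case just proved to the process $t^{-H}Z_{t\cdot}$ at the level $u't^{-H}$, with $\delta/2$ and $2K$ in place of $\delta$ and $K$. If $\eta$ is small, the continuity of $z$ gives
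$$P\Big(Z_t\le-u',\ \sup_{|s|\le K}|u^{-1}Z_s-z(s)|>\delta\Big)\le\exp(-cu^{2/q})\,P(Z_1\le-u').$$
Sum over the at most $2u^N$ grid points and use \eqref{main}. \hfill$\Box$
\vsp
\NI{\bf Proof of Theorem 4.3 :} Let $V_T=\int_0^T\wk{Y^2}dt$. Its kernel is a nonnegative Hilbert--Schmidt operator, so $V_T$ has the form required in Lemma 3.3(c).

(a) If $q=2$, then $Z_T=V_T$. So $\nu_T$ is a centered Gaussian law whose covariance is at most that of $P$. Hence $\nu_T(Y_T(w)^2)\le\cp\,T^{-\alpha}\to0$, and \eqref{mag} forces $M=0$.

For (b) and (c) we use a criterion. The variable $T^{\alpha-1}V_T$ has the law of $V_1$, and $Ee^{c_0V_1}<\infty$ for some $c_0>0$. By Lemma 3.3(c) and Jensen's inequality, $c_0T^{\alpha-1}\nu_T(V_T)\le s(T)+C$. Therefore
\begin{equation}\label{crit}
\tfrac12\,\cp\,M^2\ge c_0\limsup_{T\to\infty}\frac{\nu_T(V_T)}T .
\end{equation}

(b) Let $q=4$, let $T$ be an integer, and let $0<\delta\le1$. Apply Lemma 3.3(a) with $g=1_{[0,T]}$ and $f=\delta\tau_i$ on $[i,i+1)$. Expand $(Y+f)^4$ and average over all signs $\tau_i=\pm1$. With $D_i=\int_i^{i+1}(\wk{Y^3}+\delta^2Y)\,dt$, the result is
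$$E\Big[W_T\exp(-6\delta^2V_T-\delta^4T)\prod_{i=0}^{T-1}\cosh(4\delta D_i)\Big]\le1 .$$
Jensen's inequality under $\nu_T$ gives
\begin{equation}\label{cosh}
6\delta^2\nu_T(V_T)+\delta^4T+s(T)\ge\sum_i\nu_T\big(\log\cosh(4\delta D_i)\big).
\end{equation}

We show that many of the $D_i$ stay away from zero. Under $P$, given $\cF_i^-$, the variable $D_i$ lies in the sum of the chaoses of order at most three of an independent Gaussian field. Its component of order three has variance
$$6\int_0^1\!\!\int_0^1\big(|t-t'|^{-\alpha}-(t+t')^{-\alpha}\big)^3\,dt\,dt'>0,$$
which depends neither on the past nor on $\delta$. The inequality of Carbery and Wright (2001) states that a Gaussian polynomial $F$ of degree at most three satisfies $P(|F|\le x(EF^2)^{1/2})\le Cx^{1/3}$. The constant is absolute, so the inequality extends to $L^2$ limits. Hence $P(|D_i|\le x\,|\,\cF_i^-)\le Cx^{1/3}$.

Let $A$ be the event that $|D_i|\le x$ for at least $T/2$ indices $i$. For small $x$, successive conditioning gives $P(A)\le2^T(Cx^{1/3})^{T/2}$. By Lemma 3.4(b) we can fix $x>0$, independently of $\delta$, so that $\nu_T(A)\to0$. For large $T$, the right side of \eqref{cosh} is then at least
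$$\frac T4\log\cosh(4\delta x)\ge c_1\delta^2T,$$
where $c_1>0$ does not depend on $\delta$. Choose $\delta^2\le c_1/2$. Since $s(T)=o(T)$, we get $\limsup_T\nu_T(V_T)/T\ge c_1/12$. By \eqref{crit}, $M>0$.

(c) For $b>0$, Jensen's inequality gives
$$b\,\nu_T(V_T)\ge T\big(p-\Lambda(y^q+by^2)\big)-s(T).$$
By \eqref{crit}, it suffices to find $b>0$ with $\Lambda(y^q+by^2)<p$ for all $H$ near $1$. Lemma 3.1 gives
$$\limsup_{H\to1}\Lambda(y^q+by^2)\le-\min_x\big(\He_q(x)+b(x^2-1)\big).$$
Now fix $T$ and let $g=1_{[0,T]}/T$. As $\alpha\to0$, the kernel $|t-s|^{-\alpha}$ tends to $1$ in $L^q([0,T]^2)$. So $\|g\|_\alpha\to1$, and the variance of $Z_T-Th_q(\|g\|_\alpha^2,Y(g))$ tends to zero. By Fatou's lemma,
$$\liminf_{H\to1}p\ge\frac1T\log Ee^{-T\He_q(\mathcal N)}.$$
Letting $T\to\infty$ gives $\liminf_{H\to1}p\ge-\min\He_q$.

It remains to show that every minimizer of $\He_q$ satisfies $x^2>1$, for then $\min(\He_q+b(x^2-1))>\min\He_q$ for small $b>0$. We use Sonin's argument (Szeg\H o (1975), Chapter VII). From $\He_q''=x\He_q'-q\He_q$ we get
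$$\frac d{dx}\Big(\He_q^2+\frac1q(\He_q')^2\Big)=\frac{2x}q(\He_q')^2 .$$
So the values of $|\He_q|$ at its critical points increase strictly with $|x|$. The value at the largest critical point $x_*$ is negative, so the minimizers are $\pm x_*$. Now $x_*$ is the largest zero of $\He_{q-1}$. By interlacing it is at least the largest zero $\sqrt3$ of $\He_3$. \hfill$\Box$

\section{The Equation with a Linear Multiplier}
We return to \eqref{sde} on a fixed interval $[0,T]$ with $T>1$. Let $\theta$ be bounded and measurable, and put $\Theta_t=\exp(\int_0^t\theta(s)\,ds)$. For $b>0$ and $z$ as in \eqref{shape}, define
$$x^b_t=\Theta_t\Big(x_0+b\int_0^t\Theta_s^{-1}z'(s)\,ds\Big),\qquad B_\epsilon=\Big\{\min_{0\le t\le1}\epsilon Z_t\le-b\Big\}.$$

\NI{\bf Theorem 6.1:} Let $q\ge2$ be even and $H\in(\frac12,1)$. For every $\delta>0$ there is $c>0$ such that, for all small $\epsilon$,
$$P\Big(\sup_{0\le t\le T}|X_t-x_t^b|>\delta\ \Big|\ B_\epsilon\Big)\le\exp(-c\,\epsilon^{-2/q}).$$

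\NI{\bf Proof:} The function $x^b$ solves $x^b_t=x_0+\int_0^t\theta(s)x^b_s\,ds+bz(t)$. Gronwall's inequality gives
$$\sup_{[0,T]}|X-x^b|\le e^{T\|\theta\|_\infty}\sup_{[0,T]}|\epsilon Z-bz|.$$
Apply \eqref{path} with $u=b/\epsilon$. \hfill$\Box$
\vsp
The conditioning here is on a fall of the noise. If $\theta=0$ on $[0,1]$ and $b=x_0>0$, then $B_\epsilon$ is exactly the event that $X$ reaches zero by time $1$. In that case the limit for $t>1$ is
$$x_t^b=x_0\,m^q\int_1^t\exp\Big(\int_s^t\theta(r)\,dr\Big)U(s)^q\,ds .$$
It vanishes for the Rosenblatt process, and it is strictly positive in cases (b) and (c) of Theorem 4.3.

The rebound also affects the kernel estimator of the trend in Prakasa Rao (2026), when the bandwidth is held fixed. Let $G\ge0$ be a continuously differentiable weight with integral one and support in $(1,T)$. Integration by parts and \eqref{path} show that, conditionally on $B_\epsilon$,
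$$\int G(t)\,dX_t-\int G(t)\theta(t)X_t\,dt\ \longrightarrow\ b\,m^q\int G(t)U(t)^q\,dt$$
in probability as $\epsilon\to0$. Whenever $m>0$, the estimator therefore overstates the trend after the fall by an amount that does not vanish with $\epsilon$.
\vsp
\NI{\bf References :}
\begin{description}
\item Barashkov, N. and Gubinelli, M. (2020) A variational method for $\Phi^4_3$, {\it Duke Math. J.}, {\bf 169}, 3339-3415.
\item Bolthausen, E., Deuschel, J.-D. and Zeitouni, O. (1995) Entropic repulsion of the lattice free field, {\it Comm. Math. Phys.}, {\bf 170}, 417-443.
\item Borell, C. (1978) Tail probabilities in Gauss space, In {\it Vector Space Measures and Applications I}, Lecture Notes in Mathematics No. 644, Springer, 73-82.
\item Brydges, D.C. and Kennedy, T. (1987) Mayer expansions and the Hamilton-Jacobi equation, {\it J. Statist. Phys.}, {\bf 48}, 19-49.
\item Carbery, A. and Wright, J. (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, {\it Math. Res. Lett.}, {\bf 8}, 233-248.
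\item Carmona, P. and Coutin, L. (1998) Fractional Brownian motion and the Markov property, {\it Electron. Comm. Probab.}, {\bf 3}, 95-107.
\item \v Coupek, P. and K\v r\'\i\v z, P. (2025) Inference for SDEs driven by Hermite processes, arXiv:2506.16916.
\item Dobrushin, R.L. and Major, P. (1979) Non-central limit theorems for non-linear functionals of Gaussian fields, {\it Z. Wahrsch. Verw. Gebiete}, {\bf 50}, 27-52.
\item Dyson, F.J. (1969) Existence of a phase-transition in a one-dimensional Ising ferromagnet, {\it Comm. Math. Phys.}, {\bf 12}, 91-107.
\item Federbush, P. (1969) Partially alternate derivation of a result of Nelson, {\it J. Math. Phys.}, {\bf 10}, 50-52.
\item Fr\"ohlich, J., Israel, R., Lieb, E.H. and Simon, B. (1978) Phase transitions and reflection positivity I, {\it Comm. Math. Phys.}, {\bf 62}, 1-34.
\item Fr\"ohlich, J. and Simon, B. (1977) Pure states for general $P(\phi)_2$ theories: construction, regularity and variational equality, {\it Ann. of Math.}, {\bf 105}, 493-526.
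\item Fr\"ohlich, J., Simon, B. and Spencer, T. (1976) Infrared bounds, phase transitions and continuous symmetry breaking, {\it Comm. Math. Phys.}, {\bf 50}, 79-95.
\item Gross, L. (1975) Logarithmic Sobolev inequalities, {\it Amer. J. Math.}, {\bf 97}, 1061-1083.
\item Guerra, F. (1972) Uniqueness of the vacuum energy density and van Hove phenomenon in the infinite-volume limit for two-dimensional self-coupled Bose fields, {\it Phys. Rev. Lett.}, {\bf 28}, 1213-1215.
\item Janson, S. (1997) {\it Gaussian Hilbert Spaces}, Cambridge University Press, Cambridge.
\item Landkof, N.S. (1972) {\it Foundations of Modern Potential Theory}, Springer, Berlin.
\item Lechiheb, A. (2026) A CIR-type diffusion driven by Hermite processes: well-posedness, positivity and Malliavin analysis, arXiv:2607.23548.
\item Moldavskaya, E. (2026) From Hermite chaos to an attractive log-gas: explicit high-rank limits of iterated-logarithm and tail constants, arXiv:2610.27261.
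\item Mori, T. and Oodaira, H. (1986) The law of the iterated logarithm for self-similar processes represented by multiple Wiener integrals, {\it Probab. Theory Related Fields}, {\bf 71}, 367-391.
\item Nagoji, H. (2023) Construction of the Gibbs measures associated with Euclidean quantum field theory with various polynomial interactions in the Wick renormalizable regime, arXiv:2305.19583.
\item Nourdin, I. and Tran, T.T.D. (2017) Statistical inference for Vasicek-type model driven by Hermite processes, arXiv:1712.05915.
\item Prakasa Rao, B.L.S. (2026) Nonparametric estimation of linear multiplier for processes driven by a Hermite process, arXiv:2602.16223.
\item Szeg\H o, G. (1975) {\it Orthogonal Polynomials}, Fourth Edition, American Mathematical Society, Providence.
\item Taqqu, M.S. (1979) Convergence of integrated processes of arbitrary Hermite rank, {\it Z. Wahrsch. Verw. Gebiete}, {\bf 50}, 53-83.
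\item Veillette, M.S. and Taqqu, M.S. (2013) Properties and numerical evaluation of the Rosenblatt distribution, {\it Bernoulli}, {\bf 19}, 982-1005.
\end{description}
\end{document}
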